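# The best long-run error rate of the nested particle filter over all jittering rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested particle filter approximates the posterior distribution of a static parameter with $N$ particles. These are jittered, weighted by inner filters with $M$ particles each, and resampled at every step. We ask how small its long-run error can be when the jittering step is any randomised function of the genealogy of the parameter particles. Consider a well-specified, regularly identifiable state-space model with smooth positive densities on compact sets. For multinomial resampling and $M\ge N^{1/3}$, we prove that every such rule has long-run $L_1$ error at least $cN^{-1/3}$ on one of two fixed bounded test functions. This holds on average over the observations and for almost every observation record. For scalar observations, and under a further condition on two parameter values, we construct a rule whose averaged long-run error is of order $N^{-1/3}$. With stratified resampling and $M\ge N^{1/2}$, the optimal order in the same models is $N^{-1/2}$.

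## 1 Introduction

### 1.1 Background

Particle filters for mixing state-space models have errors of order $N^{-1/2}$, uniformly over time [8]. Such bounds, including the recent ones in [10], rely on the optimal filter forgetting its initial condition. The posterior of a static parameter does not forget, which makes its recursive approximation difficult [12].

Crisan and Míguez [6] proposed the nested particle filter for this task. In [7] they bounded its $L_p$ error, for bounded test functions and uniformly over time, by
$$N^{-1/2+\epsilon}+CN^{-\epsilon b},\qquad 0<\epsilon<1/2,$$
where $b$ is proportional to an assumed forgetting rate. The best exponent in this bound tends to $1/2$ as $b$ grows. However, their stability assumption (A.1 in the arXiv version) requires the Bayes recursion to forget every initial measure. That recursion fixes each Dirac measure, so the assumption holds only when the parameter set is a single point. It therefore remains to find which rates are possible, and whether a better jittering kernel could deliver the exponent $1/2$.

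The closest negative result we know is due to Carmier, Kyrgyzov and Cournède [2]. They treat a regularised particle filter in a linear Gaussian model, neglecting Monte Carlo error, and show that its variance saturates when a fixed relative bandwidth is used at every step. Chen, Gerber, Andrieu and Douc [4] prove consistency of filters with vanishing artificial dynamics, with particle error constants whose growth in time is not controlled. Chopin, Singh, Soto and Vihola [5] show that resampling schemes behave very differently when the weights are nearly equal. We know of no lower bound that covers all jittering kernels.

### 1.2 Contributions

We allow jittering to depend on time, on the model and on the whole history of the parameter particles. As in [6, 7], it does not read the observations, the weights or the inner particles. Information about the data reaches it only through the outcomes of resampling.

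For smooth, mixing, regularly identifiable models with multinomial resampling, we prove a trade-off between the two goals of [7], namely identifying the parameter and approximating its posterior. Let $\delta$ be the long-run mean square distance of the particles from the true parameter. Then the posterior probability of a half-space has long-run error at least
$$c\,(1+N/M+N\delta)^{-1/2}.$$
The reason is that a concentrated cloud has nearly equal weights, so its genealogy says little about the observations. Since $\delta$ is itself the error for a bounded test function, the exponent cannot exceed $1/3$ when $M\ge N^{1/3}$.

For a subclass of these models we show that $1/3$ is attained, on average over the data, and that stratified resampling raises the optimal exponent to $1/2$.

Several ideas in the proofs come from elsewhere. The lower bound is an integration by parts in the manner of the van Trees inequality [11], with a compensating shift of the simulation noise as in Bismut's method [1]. The stability of filter derivatives is studied in [9, 13]. A link between information and squared distance from the optimum underlies Shamir's lower bound for bandit optimisation [15]. Forced exploration produces a similar exponent in partial monitoring [3].

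### 1.3 Organisation of the paper

Sections 2 and 3 describe the model and the algorithm, and Section 4 lists the assumptions and results. The lower bound is proved in Section 5 and the upper bounds in Section 6. Section 7 gives an example and Section 8 concludes. Three auxiliary lemmas are proved in Appendix A.

## 2 Background

### 2.1 Notation and preliminary results

We write $(f,\mu)=\int f\,d\mu$ and identify a density with its measure. We also write $\operatorname{osc}f=\sup f-\inf f$, and $\operatorname{Lip}f$ for the Lipschitz constant.

The positive constants $c$ and $C$ may change from line to line. They depend only on the model and the true parameter, and never on $N$, $M$, the time indices or the jittering rule.

On a box of dimension $m$ we use a Sobolev space $H^s$ with integer $s>m/2+1$. Its norm dominates the $C^1$ norm up to a constant. The dual norm is $\|\cdot\|_*$.

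If $Z_1,\dots,Z_M$ are independent centred variables in a separable Hilbert space with $\|Z_j\|\le1$, then $\mathbb P(\|\sum_jZ_j\|\ge r)\le2e^{-r^2/(2M)}$ [14]. Hence
$$E\Big\|\frac1M\sum_jZ_j\Big\|^{2p}\le C_pM^{-p},\qquad p\ge1. \tag{1}$$

### 2.2 State-space Markov models in discrete time

The parameter lies in a compact box $D\subset\mathbb R^d$ and has prior $\mu_0$. The states $X_t\in\mathcal X=[-1,1]^{d_x}$ form a Markov chain with initial law $\tau_0$ and transition density $\tau_\theta(x'|x)$. Given the states, the observations $Y_t\in[-1,1]^{d_y}$ are independent with densities $g_\theta(y|X_t)$.

Let $\xi_{t,\theta}$ be the density of $X_t$ given $y_{1:t-1}$. The predictive likelihood, the log-likelihood and the posterior are
$$u_t(\theta)=(g_\theta(y_t|\cdot),\xi_{t,\theta}),\qquad \ell_t(\theta)=\ell_t(\theta;y_{1:t})=\sum_{k\le t}\log u_k(\theta),\qquad \mu_t\propto e^{\ell_t}\mu_0 .$$

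The record $Y=(Y_t)_{t\ge1}$ is generated by the model at an interior point $\theta_*$ of $D$. The expectation $E$ covers both the data and the algorithm. We write $E_n$ and $\mathbb P_n$ when conditioning on a fixed value of $Y_{1:n}$, with $E_0=E$.

## 3 Nested particle filtering algorithm

Let $A_t=(A_t^1,\dots,A_t^N)$ be the ancestor indices drawn in the outer layer at time $t$.

**Definition 1.** A *jittering rule* is a sequence of measurable maps
$$(\omega,A_{1:t-1})\longmapsto\bar\theta_t=(\bar\theta_t^1,\dots,\bar\theta_t^N)\in D^N,\qquad t\ge1,$$
where $\omega$ is a random seed independent of the data and of all other simulation noise.

**Algorithm 1.** Draw $x_0^{i,j}\sim\tau_0$ independently for $i\le N$ and $j\le M$. For $t\ge1$:

1. Obtain $\bar\theta_t$ from the jittering rule.
2. Draw $\bar x_t^{i,j}\sim\tau_{\bar\theta_t^i}(\cdot|x_{t-1}^{i,j})$ independently. Set
$$\xi_t^i=\frac1M\sum_j\delta_{\bar x_t^{i,j}},\qquad u_t^i=(g_{\bar\theta_t^i}(Y_t|\cdot),\xi_t^i),\qquad w_t^i=\frac{u_t^i}{\sum_lu_t^l}.$$
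3. For each $i$, draw $\tilde x_t^{i,1},\dots,\tilde x_t^{i,M}$ independently from the law proportional to $g_{\bar\theta_t^i}(Y_t|x)\,\xi_t^i(dx)$.
4. Draw $A_t$ from the weights $w_t$. With $l=A_t^i$, set $\theta_t^i=\bar\theta_t^l$ and $x_t^{i,j}=\tilde x_t^{l,j}$. Output $\mu_t^N=N^{-1}\sum_i\delta_{\theta_t^i}$.

In *multinomial* resampling the $A_t^i$ are i.i.d. with law $w_t$. In *stratified* resampling, $A_t^i$ is the quantile of $w_t$ at an independent uniform point of $((i-1)/N,i/N)$.

The algorithm of [6, 7] is the multinomial version, with $\bar\theta_t^i$ drawn from a fixed kernel at $\theta_{t-1}^i$. Definition 1 also covers time-varying kernels, shrinkage towards the mean of the resampled cloud, correlated moves, and adaptation with unlimited memory. It excludes Markov chain Monte Carlo moves, which read the data, and kernels computed from the weights.

## 4 Summary of theoretical results

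We use the following assumptions.

**A.1.** The densities $\tau_\theta(x'|x)$ and $g_\theta(y|x)$ are $C^\infty$ in all their arguments, up to the boundary. They and the density of $\mu_0$ take values in $[1/a,a]$ for some $a>1$.

**A.2.** There are $c_0>0$ and $t_0$ such that $E[\ell_t(\theta_*)-\ell_t(\theta)]\ge c_0t\,|\theta-\theta_*|^2$ for all $\theta\in D$ and $t\ge t_0$.

**A.3.** We have $d_y=1$, and there are $\vartheta_0,\vartheta_1\in D$ at which $\tau_\theta(\cdot|x)$ does not depend on $x$. With $f_b(y)=\int g_{\vartheta_b}(y|x)\tau_{\vartheta_b}(x)\,dx$, the function $\pi=f_1/(f_0+f_1)$ has a non-vanishing derivative on $[-1,1]$.

After rescaling $g$, A.1 implies the boundedness, mixing and Lipschitz assumptions of [7]. A.2 expresses identifiability with non-singular Fisher information. A.3 is used only for the upper bounds.

For $M=N$, the choice made in [7], the results are as follows.

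**Result 1** (Theorem 1, Section 5.4). Assume A.1, A.2 and multinomial resampling. There are two bounded functions such that, for every jittering rule and almost every record, one of them has long-run error at least $cN^{-1/3}$.

**Result 2** (Theorem 2 and Corollary 1, Section 6.2). Under A.1–A.3,
$$\inf_{\text{rules}}\ \limsup_{t\to\infty}\ \sup_{\|h\|_\infty\le1}E\big|(h,\mu_t^N)-(h,\mu_t)\big|\asymp\begin{cases}N^{-1/3}&\text{(multinomial)},\\ N^{-1/2}&\text{(stratified)}.\end{cases}\tag{2}$$

## 5 A lower bound for every jittering rule

In this section A.1 and A.2 hold and resampling is multinomial. Fix a unit vector $\mathbf e\in\mathbb R^d$ and put
$$h_0(\theta)=\mathbf e\cdot(\theta-\theta_*),\qquad h_1=I_{\{h_0>0\}},\qquad h_2(\theta)=|\theta-\theta_*|^2 .$$
We construct an infinitesimal perturbation of the observations and the inner particles. It changes $(h_1,\mu_t)$ appreciably, but is hard to detect from the genealogy.

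### 5.1 Auxiliary results

Set $\rho=1-a^{-2}$ and fix $\lambda\in(\rho,1)$. For a density $q$ on $\mathcal X$, consider the backward kernel
$$B(z,dx)\propto q(x)\,g_\theta(y|x)\,\tau_{\theta'}(z|x)\,dx .$$
It dominates $a^{-2}$ times a probability measure that does not depend on $z$. Therefore
$$\operatorname{osc}(B\varphi)\le\rho\operatorname{osc}\varphi. \tag{3}$$
Below, $\iota$ indexes the scalar coordinates of the observations.

**Lemma 1.** A partial derivative of $\ell_t(\theta;y_{1:t})$ that involves both $y_j$ and $y_k$, possibly with $j=k$, is bounded by $C\lambda^{|j-k|}$. A derivative in $\theta$ alone is bounded by $Ct$. The constants depend on the order of the derivative.

**Lemma 2.** Let $F(y_{1:t})$ be smooth, with first partial derivatives bounded by 1.

(i) $E_n(F-EF)^2\le C(n^2+t)$.

(ii) For each $\epsilon>0$, $\ \operatorname{Var}F\le\epsilon t+C_\epsilon\sum_\iota E[(1-Y_\iota^2)(\partial_\iota F)^2]$.

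**Lemma 3.** There are functions $\Lambda_t\ge1$ of $Y_{1:t}$, with $E_n\Lambda_t^2\le C$ for $t\ge n^2\vee1$, such that the following hold.

(i) If $\nu\propto e^\Delta\mu_t$, then $(h_2,\nu)\le Ct^{-1}(\Lambda_t+t^{-1/2}\operatorname{Lip}\Delta)^2$.

(ii) For $t\ge C$, the density of $\mu_t$ is at least $c\,e^{-C\Lambda_t^2}t^{d/2}$ on $\{h_2\le1/t\}$.

### 5.2 Perturbation of the observations

Fix $n\ge0$ and the value of $Y_{1:n}$. The horizon $t$ is large compared with $n^2$, and sums over $\iota$ now run over the coordinates of $y_{n+1:t}$. Put
$$S=\nabla_\theta\ell_t(\theta_*),\qquad\Gamma=\frac1t\sum_\iota E\big[(1-Y_\iota^2)\,\partial_\iota S\,\partial_\iota S^\top\big].$$
The covariance of $S$ is the Hessian at $\theta_*$ of the left-hand side in A.2, so it is at least $2c_0tI$. Apply Lemma 2(ii) to the projections of $S$, whose derivatives are bounded by Lemma 1. The first $n$ observations contribute $O(n)$, so $\Gamma\succeq cI$ for large $t$. Define
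$$v_\iota=(1-y_\iota^2)\,\partial_\iota S^\top\Gamma^{-1}\mathbf e,\qquad V=\sum_\iota v_\iota\partial_\iota,\qquad\Xi^y=\sum_\iota\partial_\iota v_\iota+V\ell_t(\theta_*).$$

The $v_\iota$ are bounded and $E[VS]=t\mathbf e$. Integration by parts gives $E\Xi^y=0$. By Lemma 1, $VS$ and $\Xi^y$ have bounded first partial derivatives, so Lemma 2(i) yields
$$E_n|VS-t\mathbf e|^2+E_n(\Xi^y)^2\le Ct. \tag{4}$$

Let $F=(h_1,\mu_t)$, so that $VF=\operatorname{Cov}_{\mu_t}(h_1,V\ell_t)$. Taylor's formula gives
$$V\ell_t(\theta)=V\ell_t(\theta_*)+VS\cdot(\theta-\theta_*)+O(t\,h_2(\theta)).$$
By (4), Lemma 3(i) and the Cauchy–Schwarz inequality,
$$E_n\big|VF-t\operatorname{Cov}_{\mu_t}(h_1,h_0)\big|\le C. \tag{5}$$
The covariance in (5) equals $(1-F)(h_0^+,\mu_t)+F(h_0^-,\mu_t)$, which is non-negative. Lemma 3(ii) and Markov's inequality give
$$\mathbb P_n\big(\operatorname{Cov}_{\mu_t}(h_1,h_0)\ge ct^{-1/2}\big)\ge3/4. \tag{6}$$

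### 5.3 Perturbation of the inner particle filters

Moving the observations changes the law of all $NM$ inner particles. We cancel most of this change by moving those particles too.

Condition on $\omega$, and integrate out $x_0$ and the inner resampling. The *children* of particle $l$ at time $k$ are the indices in $I=\{i:A_k^i=l\}$. Given $Y$, $\bar x_{1:k}$ and $A_{1:k}$, the vectors $z^j=(\bar x_{k+1}^{i,j})_{i\in I}$, $j\le M$, are i.i.d. with density
$$Q^l(z)=\frac1{u_k^l}\Big(g_{\bar\theta_k^l}(y_k|\cdot)\prod_{i\in I}\tau_{\bar\theta_{k+1}^i}(z_i|\cdot),\ \xi_k^l\Big).$$
Different families are conditionally independent. Let $q_{k+1}^i$ be the marginal of $Q^l$ for child $i$, and let $q_1^i=\xi_{1,\bar\theta_1^i}$. The joint density of $(y_{n+1:t},\bar x_{1:t},A_{1:t})$ is
$$\mathsf p\ \propto\ e^{\ell_t(\theta_*)}\ \prod_{i,j}q_1^i(\bar x_1^{i,j})\ \prod_{k<t}\prod_{l,j}Q^l(z^j)\ \prod_{k\le t}\prod_iw_k^{A_k^i}. \tag{7}$$
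It is positive and smooth in its continuous arguments.

We need to solve a divergence equation. Let $\varphi$ be smooth on a cube $[-1,1]^m$, with integral zero. Let $\varphi_r$ be its average over the coordinates after the $r$th, so that $\varphi_0=0$ and $\varphi_m=\varphi$. Put
$$W_r[\varphi](z)=\int_{-1}^{z_r}(\varphi_r-\varphi_{r-1})(z_1,\dots,z_{r-1},s)\,ds .$$
Then $\operatorname{div}W[\varphi]=\varphi$ and $|W_r[\varphi]|\le4\|\varphi\|_\infty$. Also $W_r[\varphi]=0$ when $z_r=\pm1$.

We now extend $V$ by adding terms $v_k^{i,j}\cdot\nabla_{\bar x_k^{i,j}}$. Free arguments such as $x$ and $z$ are held fixed when $V$ is applied. The velocities are defined recursively in $k$, together with functions $b_k^i$ on $\mathcal X$. We use the notation
$$T_k^i(f)=\frac1M\sum_jv_k^{i,j}\cdot\nabla f(\bar x_k^{i,j}),\qquad\eta_k^i=\|\xi_k^i-q_k^i\|_*,\qquad\zeta_k^i=\|T_k^i-b_k^iq_k^i\|_* .$$
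Start from $v_1^{i,j}=0$ and $b_1^i=0$. Call particle $l$ *good* at time $k$ if $\eta_k^l+\zeta_k^l\le\delta_0$, for a small constant $\delta_0$ chosen below.

- If $l$ is good, give $z^j$ the velocity $(W[-VQ^l]/Q^l)(z^j)$, and set $b_{k+1}^i=V\log q_{k+1}^i$ for each child $i$.
- Otherwise, give the children zero velocity and set $b_{k+1}^i=0$.

In both cases $(b_{k+1}^i,q_{k+1}^i)=0$. Moreover, $T_{k+1}^i$ is an average of $M$ conditionally i.i.d. functionals with mean $b_{k+1}^iq_{k+1}^i$. For a good parent this follows by integrating by parts in $z$.

Put $r_k^i=|\bar\theta_k^i-\theta_*|$. Let $i(m)$ be the ancestor at time $k-m$ of particle $i$ at time $k$, with $i(0)=i$. Define
$$R_k^i=\sum_{m<k}\lambda^m\big[(r_{k-m}^{i(m)})^2+(\eta_{k-m}^{i(m)})^2\big],\qquad U_k^i=\sum_{m<k}\lambda^m(\zeta_{k-m}^{i(m)})^2 .$$
Note that $R_k^i\le C$.

**Lemma 4.** For $\delta_0$ small enough and every $p\ge1$,
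$$\frac1N\sum_iE_n(\eta_k^i+\zeta_k^i)^{2p}\le C_pM^{-p}. \tag{8}$$
Furthermore,
$$\sup_{y_k}|u_k^i-u_k(\theta_*)|^2\le CR_k^i,\qquad|V\log u_k^i-V\log u_k(\theta_*)|^2\le C(R_k^i+U_k^i). \tag{9}$$

*Proof.* Fix a parent at time $k$ and one of its children. We drop indices and use primes for the child. Let $g$ be the likelihood function of the parent, $\tau'$ the transition density of the child, and $f_z(x)=g(x)\tau'(z|x)$. Then $q'(z)\propto(f_z,\xi)$.

If the parent is good, then up to a constant in $z$,
$$b'(z)=\frac{T(f_z)+(f_zV\log g,\xi)}{(f_z,\xi)}=B(b+V\log g)(z)+O\big(\zeta+\eta(1+\|b\|_\infty)\big), \tag{10}$$
where $B(z,dx)\propto f_z(x)q(x)\,dx$. Since $\|b\|_\infty\le\operatorname{osc}b$, inequality (3) gives
$$\operatorname{osc}b'\le(\rho+C\delta_0)\operatorname{osc}b+C .$$
Choose $\delta_0$ so that $\rho+C\delta_0<1$. Then all the $b_k^i$ are bounded by a constant, and $\|T\|_*\le C+\zeta$. It follows that any parent with $m\ge1$ children satisfies
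$$Q\ge a^{-m},\qquad\|VQ\|_\infty\le C^m(1+\zeta). \tag{11}$$

The velocities of the children are therefore bounded by $C^m$. By (1), the conditional expectation of $(\eta'+\zeta')^{2p}$ is at most $C_p^mM^{-p}$. Given the weights, $m$ is binomial with mean at most $a^2$, so each of its exponential moments is bounded. This proves (8).

Next let $q^*=\xi_{k,\theta_*}$ and $b^*=V\log q^*$. These satisfy (10) at $\theta_*$ with no remainder, so $b^*$ is bounded. Set $\alpha=\operatorname{osc}\log(q/q^*)$ and $\beta=\operatorname{osc}(b-b^*)$.

The derivative of the map $\log q\mapsto\log(f_z,q)$ is a backward kernel, so (3) gives
$$\alpha'\le\rho\alpha+C(\eta+r+r').$$
The kernel $B$ is within $C(\alpha+r+r')$ in total variation of its counterpart at $(q^*,\theta_*)$. Hence (10) gives
$$\beta'\le\rho\beta+C(\alpha+\eta+\zeta+r+r').$$
This also holds when the parent is not good, because then $\beta'\le C$ and $\eta+\zeta>\delta_0$.

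At time 1 we have $\alpha\le Cr$ and $\beta=0$. Iteration and the Cauchy–Schwarz inequality give $\alpha^2\le CR$ and $\beta^2\le C(R+U)$. Finally, $u_k^i=(g,\xi)$ and $Vu_k^i=T(g)+(Vg,\xi)$. The two differences in (9) are thus $O(\alpha+\eta+r)$ and $O(\alpha+\beta+\eta+\zeta+r)$, respectively. $\square$

### 5.4 The lower bound for the nested particle filter

For fixed $t$, $N$ and $M$, each coefficient of $V$ is bounded. It is smooth in its own coordinate and vanishes when that coordinate is $\pm1$. We may therefore integrate by parts one coordinate at a time, which needs no regularity in the other coordinates. For bounded $\Phi$ with bounded continuous derivatives in $(y,\bar x)$,
$$E_n[V\Phi]=-E_n[\Phi\,\Xi],\qquad\Xi=\operatorname{div}V+V\log\mathsf p. \tag{12}$$

**Lemma 5.** Let $\mathcal K_n=1+N/M+N\limsup_kE_n(h_2,\mu_k^N)$. Then $\limsup_tt^{-1}E_n\Xi^2\le C\mathcal K_n$.

*Proof.* By (7), $\Xi=\Xi^y+\sum_{k<t}\Xi_k^x+\sum_{k\le t}\Xi_k^A$, where
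$$\Xi_k^x=\sum_{l\text{ not good}}\ \sum_j\frac{VQ^l}{Q^l}(z^j),\qquad\Xi_k^A=\sum_iV\log w_k^{A_k^i}.$$
Good parents contribute nothing to $\Xi_k^x$, because $\operatorname{div}W[-VQ^l]+VQ^l=0$.

Given $(Y,\omega)$, the terms $\Xi_1^A,\Xi_1^x,\Xi_2^A,\dots$ are martingale differences. The term $\Xi^y$ is controlled by (4), so it suffices to bound their second moments.

For a parent that is not good, $(1+\zeta)^2\le C(\eta+\zeta)^4$. Using (11), the exponential moments of the family sizes, and (8), we get
$$E_n(\Xi_k^x)^2\le CM\sum_lE_n(\eta_k^l+\zeta_k^l)^4\le CN/M. \tag{13}$$

The conditional variance of $\Xi_k^A$ is $N$ times the variance of $V\log u_k^l$ for $l\sim w_k$. Let bars denote averages over the particle index. Since $w_k^l\le a^2/N$, (9) gives
$$E_n(\Xi_k^A)^2\le CN\,E_n(\bar R_k+\bar U_k). \tag{14}$$

It remains to control the effect of selection on these ancestral averages. A particle has at most $a^{2m}$ expected descendants after $m$ steps, conditionally on $Y$ and on the variables generated before its selection step. Choose $p$ with $\lambda a^{2/p}<1$. Jensen's inequality and (8) give
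$$E_n\bar U_k\le\sum_m\lambda^m\big(a^{2m}C_pM^{-p}\big)^{1/p}\le C/M. \tag{15}$$

For $\bar R_k$ we use the fact that the model is well specified. Put
$$\gamma_k=\frac1N\sum_iE_n\big[(r_k^i)^2+(\eta_k^i)^2\big]\le a^2E_n(h_2,\mu_k^N)+C/M,$$
where the inequality follows from $w_k^i\ge a^{-2}/N$ and (8). Set $\gamma_k=0$ for $k\le0$.

Let $k>n$ and condition on $(\omega,Y_{1:k-1},\bar x_{1:k},A_{1:k-1})$. This fixes the $R_k^l$, and $Y_k$ then has density $u_k(\theta_*)$. Each $u_k^l$ is also a probability density in $y_k$. By (9), the conditional mean of $Nw_k^l$ is
$$\int u_k^l\,\frac{u_k(\theta_*)}{\bar u_k}\,dy_k\le\sup_{y_k}\frac{u_k(\theta_*)}{\bar u_k}\le1+C\bar R_k^{1/2}.$$
Consequently,
$$E_n\bar R_{k+1}\le\lambda E_n\bar R_k+CE_n\bar R_k^{3/2}+\gamma_{k+1}.$$

Let $R'$ be the part of $\bar R_k$ with $m<L$. Then $\bar R_k\le R'+C\lambda^L$ and $E_nR'\le a^{2L}\sum_{m<L}\gamma_{k-m}$. Since $\bar R_k\le C$ and $\sqrt{R'}\le\lambda^{L/2}+\lambda^{-L/2}R'$, we have
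$$\bar R_k^{3/2}\le C\lambda^{L/2}\bar R_k+C_LR'.$$
For a sufficiently large constant $L$, it follows that
$$E_n\bar R_{k+1}\le\frac{1+\lambda}2E_n\bar R_k+C\sum_{m=-1}^{L-1}\gamma_{k-m}.$$
Summing gives $\sum_{k\le t}E_n\bar R_k\le C(n+1)+C\sum_{k\le t}\gamma_k$. Together with (13)–(15), this proves the lemma. $\square$

Define the averaged and the conditional long-run errors
$$\mathcal E(h)=\limsup_tE\big|(h,\mu_t^N)-(h,\mu_t)\big|,\qquad\mathcal E_Y(h)=\limsup_tE\Big[\big|(h,\mu_t^N)-(h,\mu_t)\big|\ \Big|\ Y\Big].$$

**Theorem 1.** Assume A.1, A.2 and multinomial resampling. There is $c>0$ such that, for all $N,M\ge1$ and every jittering rule,
$$\mathcal E(h_1)^2\Big(1+\frac NM+N\mathcal E(h_2)\Big)\ge c. \tag{16}$$
In particular, $\mathcal E(h_1)\vee\mathcal E(h_2)\ge cN^{-1/3}$ whenever $M\ge N^{1/3}$. Both statements also hold almost surely with $\mathcal E_Y$ in place of $\mathcal E$.

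*Proof.* The estimate $G=(h_1,\mu_t^N)$ is a function of $(\omega,A_{1:t})$, so $VG=0$. For $s>0$ apply (12) to $\Phi=s\arctan((F-G)/s)$, for which
$$V\Phi=\frac{VF}{1+(F-G)^2/s^2}.$$
By (5) and (6),
$$c\sqrt t\,\Big(\mathbb P_n(|F-G|\le s)-\frac14\Big)-C\le E_n[V\Phi]\le\frac{\pi s}2\,(E_n\Xi^2)^{1/2}.$$
Lemma 5 then gives
$$\limsup_t\mathbb P_n(|F-G|\le s)\le\frac14+Cs\sqrt{\mathcal K_n}.$$
Taking $s=1/(4C\sqrt{\mathcal K_n})$, we obtain
$$\liminf_tE_n|F-G|\ge c\,\mathcal K_n^{-1/2}. \tag{17}$$

By Lemma 3, $E_n(h_2,\mu_t)\to0$, so the case $n=0$ proves (16). For general $n$, (17) and the reverse Fatou lemma give
$$\big(E_n\mathcal E_Y(h_1)\big)^2\big(1+N/M+NE_n\mathcal E_Y(h_2)\big)\ge c,$$
with $c$ independent of $n$ and $Y_{1:n}$. Martingale convergence as $n\to\infty$ proves the almost sure version.

Finally, suppose that $M\ge N^{1/3}$ and that both errors are at most $\epsilon N^{-1/3}$, with $\epsilon\le1$. Then the left-hand side of (16) is at most $3\epsilon^2$, which bounds $\epsilon$ from below. $\square$

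**Remark 1.** The error $\mathcal E_Y(h)$ is at most the time-uniform $L_p$ error studied in [7], for every $p\ge1$. Also, $\mathcal E(h_2)$ is the long-run mean square distance of the particles from $\theta_*$. With $M=N$, a rule that makes this distance $O(1/N)$ therefore has $\mathcal E(h_1)$ bounded away from zero. The theorem applies even to rules that know $\theta_*$.

## 6 Attaining the bound

We now assume A.1–A.3 and treat two cases together:

- multinomial resampling, with $\sigma=N^{-1/3}$, $K=\lceil N^{2/3}\rceil$ and any $M\ge1$;
- stratified resampling, with $\sigma=N^{-1/2}$, $K=\lceil N^{1/2}\rceil$ and $M\ge N^{1/2}$.

In both cases $K/N\le2\sigma$ and $1/(KM)\le\sigma^2$. The error bounds are trivial for bounded $N$, so we take $N$ large.

### 6.1 A jittering rule

The rule places a few particles at $\vartheta_0$ and $\vartheta_1$ and estimates each observation from their numbers of children.

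Choose a smooth $\chi:[0,1]\to\mathbb R$ with $\chi(\pi(y))=y$ on $[-1,1]$. Extend $g$ smoothly and positively to values of $y$ in the range of $\chi$, enlarging $a$ if necessary. This extends $\ell_t$, and Lemma 1 remains valid because its proof does not use $\int g\,dy=1$. Let $P=\lceil1/\sigma\rceil$, and let $J$ be uniform on $\{0,\dots,P-1\}$.

**Algorithm 2.** Set $\nu_0=\mu_0$. At time $t$:

1. Place particles $1,\dots,K$ at $\vartheta_0$ and particles $K+1,\dots,2K$ at $\vartheta_1$.
2. If $t\equiv J\pmod P$, place the other particles at $\vartheta_0$. We call this a *reset*. Otherwise draw them independently from $\nu_{t-1}$.
3. After resampling, let $n_0$ and $n_1$ be the numbers of children of the two groups in step 1. Set $\hat Y_t=\chi(n_1/(n_0+n_1))$, with $0/0=0$.
4. Set $\nu_t\propto e^{\hat\ell_t}\mu_0$, with $\hat\ell_t$ given by (19) below.

Let $\mathcal G_k$ be generated by $Y$, $J$, $\bar\theta_{1:k}$ and the variables of Algorithm 1 up to time $k-1$.

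**Lemma 6.** $\big|E[\hat Y_k-Y_k\mid\mathcal G_k]\big|+E[(\hat Y_k-Y_k)^2\mid\mathcal G_k]\le C\sigma^2$.

*Proof.* Condition on $\mathcal G_k$. The average $\hat f_b$ of the $u_k^i$ over group $b$ is a mean of $KM$ i.i.d. variables in $[1/a,a]$ with expectation $f_b(Y_k)$. By Taylor's formula, $\hat\pi=\hat f_1/(\hat f_0+\hat f_1)$ estimates $\pi(Y_k)$ with bias and mean square error $O(\sigma^2)$.

Now condition on the weights as well. Each $n_b$ has mean at least $K/a^2$, and the two means are in the ratio $\hat f_0:\hat f_1$.

In the multinomial case, the total $m=n_0+n_1$ is binomial and $E[1/(m+1)]\le C/K$. Given $m$, the count $n_1$ is binomial with parameters $(m,\hat\pi)$. So $n_1/m$ estimates $\hat\pi$ with bias and mean square error $O(1/K)=O(\sigma^2)$.

In the stratified case each group has consecutive indices, so $n_b$ is within 2 of its mean. Taylor's formula gives bias and mean square error $O(K^{-2})=O(\sigma^2)$.

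A second-order expansion of $\chi$ completes the proof. $\square$

Even a small bias accumulates over time, so it must be removed from $\ell_t(\cdot;\hat Y_{1:t})$. We regard functions of $\theta$ as elements of $H^s(D)$ and put
$$D_{k,t}=\ell_t(\cdot;\hat Y_{1:k},Y_{k+1:t})-\ell_t(\cdot;\hat Y_{1:k-1},Y_{k:t}),\qquad\mathsf b_{k,t}=E[D_{k,t}\mid\mathcal G_k],\qquad\mathsf B_t=\sum_{k\le t}\mathsf b_{k,t}.$$
The term $\mathsf b_{k,t}$ is a known function of $(\hat Y_{1:k-1},\bar\theta_k,x_{k-1},Y_{k:t})$ that does not involve $\theta_*$. Lemmas 1 and 6 and Taylor's formula give, for $j>k$,
$$E\|D_{k,t}\|^2\le C\sigma^2,\qquad\|\mathsf b_{k,t}\|\le C\sigma^2,\qquad\|\partial_{y_j}\mathsf b_{k,t}\|\le C\sigma^2\lambda^{j-k}. \tag{18}$$

Let $Z_t=(J,\bar\theta_{1:t},A_{1:t})$, and let $E^\vartheta$ denote expectation when the data are generated at $\vartheta$. Define
$$\hat\ell_t=\ell_t(\cdot;\hat Y_{1:t})-\mathsf C_t(\hat\theta_{t-1}),\qquad\mathsf C_t(\vartheta)=E^\vartheta[\mathsf B_t\mid Z_t], \tag{19}$$
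where $\hat\theta_{t-1}$ is the mean of $\nu_{t-1}$. This is a function of $Z_t$. Hence Algorithm 2 is a jittering rule, and it does not use $\theta_*$.

### 6.2 Error bounds

**Lemma 7.** $E\|\mathsf B_t-\mathsf C_t(\theta_*)\|^2\le C\sigma^2t$, and $\vartheta\mapsto\mathsf C_t(\vartheta)$ has Lipschitz constant at most $C\sigma t$.

*Proof.* Under any $\vartheta$ and given $Z_t$, the variables $H_0=(X_0,x_0)$ and $H_k=(X_k,Y_k,\bar x_k,\tilde x_k)$, $k\le t$, form a Markov chain. Indeed, their law is a product of factors involving consecutive times.

At a reset, the law of $\bar x_k$ does not depend on $x_{k-1}$, by A.3. The conditional transition is then proportional to $\tau_\vartheta(X_k|X_{k-1})$ times a measure in $H_k$ that does not depend on $H_{k-1}$. Its Dobrushin coefficient is at most $\rho$. So two bounded functions of time windows a distance $m$ apart have conditional covariance at most $C\rho^{\lfloor m/P\rfloor}$ times the product of their bounds.

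By (18), replacing later observations by zero one at a time gives a decomposition $\mathsf b_{k,t}=\sum_{m\ge0}\mathsf b_{k,t}^m$. Here $\mathsf b_{k,t}^m$ depends only on $Z_t$ and $H_{k-1:k+m}$, and $\|\mathsf b_{k,t}^m\|\le C\sigma^2\lambda^m$. Summing covariances gives
$$E\big[\|\mathsf B_t-\mathsf C_t(\theta_*)\|^2\mid Z_t\big]\le C\sigma^4t\sum_{m,m'}\lambda^{m+m'}(P+m+m')\le C\sigma^4Pt\le C\sigma^2t .$$

The gradient of $\mathsf C_t$ at $\vartheta$ is the conditional covariance, under $\vartheta$, of $\mathsf B_t$ with
$$\sum_{k\le t}\nabla_\vartheta\log\big[\tau_\vartheta(X_k|X_{k-1})\,g_\vartheta(Y_k|X_k)\big].$$
The summands are bounded, so the same summation bounds this covariance by $C\sigma^2Pt\le C\sigma t$. $\square$

**Theorem 2.** Assume A.1–A.3, and let $\sigma$ and $M$ be as in either case above. For the rule in Algorithm 2 and all $t\ge1$,
$$\sup_{\|h\|_\infty\le1}E\big|(h,\mu_t^N)-(h,\mu_t)\big|\le C(\sigma+t^{-1/2}).$$
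If $\tau_\theta(\cdot|x)$ is independent of $x$ for every $\theta$, the bound is $C\sigma$ for all $t\ge1$.

*Proof.* We first compare $\nu_t$ with $\mu_t$. Let $\Delta_t=\hat\ell_t-\ell_t(\cdot;Y_{1:t})$, so that $\nu_t\propto e^{\Delta_t}\mu_t$. Put $\epsilon_t=(E\|\Delta_t\|^2/t)^{1/2}$ and $\epsilon_0=0$. We have
$$\Delta_t=\sum_{k\le t}(D_{k,t}-\mathsf b_{k,t})+[\mathsf B_t-\mathsf C_t(\theta_*)]+[\mathsf C_t(\theta_*)-\mathsf C_t(\hat\theta_{t-1})].$$
The first sum consists of martingale differences. By Lemma 3(i),
$$\big(E|\hat\theta_{t-1}-\theta_*|^2\big)^{1/2}\le C(1+\epsilon_{t-1})\,t^{-1/2}.$$
Hence (18) and Lemma 7 give $\epsilon_t\le C\sigma(1+\epsilon_{t-1})$. For large $N$, induction yields $\sup_t\epsilon_t\le C\sigma$.

Interpolate by $\nu^{(s)}\propto e^{s\Delta_t}\mu_t$, $0\le s\le1$. For $\|h\|_\infty\le1$,
$$|\partial_s(h,\nu^{(s)})|=|\operatorname{Cov}_{\nu^{(s)}}(h,\Delta_t)|\le\operatorname{Lip}(\Delta_t)\,(h_2,\nu^{(s)})^{1/2}.$$
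Lemma 3(i) and the Cauchy–Schwarz inequality give
$$E\|\nu_t-\mu_t\|_{\rm TV}\le C\epsilon_t(1+\epsilon_t)\le C\sigma. \tag{20}$$

We now turn to the particles. A reset at time $t$ has probability at most $\sigma$. If there is no reset, condition on $Y$, $J$ and the algorithm up to time $t-1$. The pairs $(\bar\theta_t^i,u_t^i)$, $i>2K$, are then independent, and the average of $h(\bar\theta_t^i)u_t^i$ over them has mean $(h\hat u,\nu_{t-1})$, where
$$\hat u(\theta)=\frac1{(N-2K)M}\sum_{i>2K}\sum_j\int g_\theta(Y_t|x)\,\tau_\theta(x|x_{t-1}^{i,j})\,dx .$$
The first $2K$ particles have total weight $O(\sigma)$. Sampling and either form of resampling contribute $O(N^{-1/2})$. With (20), this gives
$$E\Big|(h,\mu_t^N)-\frac{(h\hat u,\mu_{t-1})}{(\hat u,\mu_{t-1})}\Big|\le C\sigma .$$

If $\tau_\theta$ never depends on $x$, then $\hat u=u_t$ and the ratio equals $(h,\mu_t)$. In general, $\hat u$ and $u_t$ are uniformly Lipschitz and bounded below. Reweighting by either one moves $\mu_{t-1}$ by at most $C(h_2,\mu_{t-1})^{1/2}$ in total variation. This has expectation $O(t^{-1/2})$ by Lemma 3. $\square$

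**Corollary 1.** Under A.1–A.3 and with $M=N$, the rates in (2) hold.

*Proof.* Only the stratified lower bound remains to be shown. Fix $t$, partition $D$ into small cells $I$, and give $h$ independent random signs on the cells. Khintchine's inequality shows that the supremum over $h$ is at least
$$c\,E\Big(\sum_I\big(\mu_t^N(I)-\mu_t(I)\big)^2\Big)^{1/2}.$$
We have $\sum_I\mu_t^N(I)^2\ge1/N$. The density of $\mu_t$ is bounded, so $\sum_I\mu_t(I)^2\to0$ as the mesh tends to zero. This gives the lower bound $cN^{-1/2}$. $\square$

## 7 An example

Let $d_x=d_y=1$ and $\theta=(\kappa,\phi)\in[-\frac14,\frac14]^2$, with a uniform prior. Take
$$\tau_\theta(x'|x)=\tfrac12\big(1+(\kappa+\phi x)x'\big),\qquad g(y|x)=\tfrac12\big(1+\tfrac12xy\big).$$
Assumption A.1 is clear. A.3 holds with $\vartheta_0=(0,0)$ and $\vartheta_1=(\frac14,0)$, since $f_1/f_0=1+y/24$.

To check A.2, note that $\xi_{k,\theta}(x)=\frac12(1+s_kx)$ and $u_k(\theta)=\frac12(1+s_kY_k/6)$, where $|s_k|\le\frac12$ and
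$$s_{k+1}=\kappa+\phi\,\psi(s_k,Y_k),\qquad\psi(s,y)=\frac{2s+y}{6+sy}.$$
Let $d_k=s_k(\theta)-s_k(\theta_*)$. Pinsker's inequality gives $E[\ell_t(\theta_*)-\ell_t(\theta)]\ge c\sum_{k\le t}Ed_k^2$. Moreover,
$$d_{k+1}=(\kappa-\kappa_*)+(\phi-\phi_*)\,\psi(s_k(\theta_*),Y_k)+O(|d_k|).$$
Both $\partial_y\psi$ and the conditional density of $Y_k$ are bounded below by positive constants. Hence the bounded variable $\psi(s_k(\theta_*),Y_k)$ has variance at least $c$. It follows that $Ed_{k+1}^2+Ed_k^2\ge c|\theta-\theta_*|^2$, which is A.2 with $t_0=2$.

Thus (2) holds for this model at every interior $\theta_*$. In the one-parameter submodel $\phi=0$, the upper bounds hold uniformly over all $t\ge1$.

## 8 Conclusions

Under A.1 and A.2, with multinomial resampling and $M=N$, no jittering rule gives the nested particle filter a time-uniform error exponent above $1/3$ for all bounded test functions. When A.3 also holds, $1/3$ is the exact exponent of the long-run error averaged over the data, and stratified resampling changes it to $1/2$. To exceed $1/3$ one must alter something other than the jittering kernel, for example the resampling step or the information available to the parameter moves.

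The upper bounds are more restricted than the lower bound. They require A.3 and are averaged over the observations. For signals with memory they include a transient term $t^{-1/2}$. Algorithm 2 also uses the whole genealogy, so it shows that the lower bound is sharp but is not a practical recursive method. We leave open whether these restrictions can be removed.

## Appendix A Proofs of the auxiliary results

**Proof of Lemma 1.** Work in $C(\mathcal X)$ modulo constants, with norm $\operatorname{osc}$. The functions $\varphi_k=\log\xi_{k,\theta}$ satisfy $\varphi_{k+1}=\mathcal T(\varphi_k,y_k,\theta)$, where
$$\mathcal T(\varphi,y,\theta)(z)=\log\int e^{\varphi(x)}g_\theta(y|x)\tau_\theta(z|x)\,dx .$$
The derivative of $\mathcal T$ in $\varphi$ is a backward kernel, with norm at most $\rho$. Every derivative of $\mathcal T$ is a finite sum of joint cumulants of bounded functions under that kernel, and is therefore bounded uniformly in $\varphi$.

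Let $\partial$ be a partial derivative in $(\theta,y)$. By the chain rule, $\partial\varphi_{k+1}$ equals $B\,\partial\varphi_k$ plus bounded multilinear expressions in lower-order derivatives of $\varphi_k$. We argue by induction on the order.

If $\partial$ involves only $\theta$, then $\operatorname{osc}\partial\varphi_{k+1}\le\rho\operatorname{osc}\partial\varphi_k+C$, so $\partial\varphi_k$ is bounded.

Otherwise let $y_j$ be the earliest observation involved. Then $\partial\varphi_k=0$ for $k\le j$. For $k>j$, each multilinear term has a factor differentiated in $y_j$. Hence, for $k\ge j$,
$$\operatorname{osc}\partial\varphi_{k+1}\le\rho\operatorname{osc}\partial\varphi_k+C\lambda^{k-j},$$
which gives $\operatorname{osc}\partial\varphi_k\le C\lambda^{k-j}$.

The same bounds follow for $\log u_k=\log\int e^{\varphi_k}g-\log\int e^{\varphi_k}$. If a derivative of $\ell_t$ involves $y_j$ and $y_k$ with $j\le k$, only the terms $\log u_m$ with $m\ge k$ contribute. Their sum is $O(\lambda^{k-j})$. $\square$

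**Proof of Lemma 2.** Write $F-EF=\sum_{k\le t}\mathsf d_k$, where the $\mathsf d_k$ are the martingale differences for the filtration of $(X,Y)_{1:k}$.

For a given $k$, construct a copy $(X',Y')$ of the process. It agrees with $(X,Y)$ before time $k$ and makes a conditionally independent move at time $k$. Afterwards the two are coupled so that they coalesce with probability at least $1-\rho$ at each step. The number $T$ of steps at which they differ satisfies $\mathbb P(T>m)\le\rho^m$, also conditionally on $(X,Y)_{1:k}$. We have
$$\mathsf d_k=E[F(Y)-F(Y')\mid(X,Y)_{1:k}],\qquad|F(Y)-F(Y')|\le CT .$$
Thus $|\mathsf d_k|\le C$, which proves (i).

For (ii), let $F_I$ be the Lebesgue average of $F$ over the observations with times in $I=\{k,\dots,(k+L-1)\wedge t\}$. On $\{T\le L\}$ we have $F_I(Y)=F_I(Y')$, so
$$E\mathsf d_k^2\le CE[T^2;T>L]+4E(F-F_I)^2 .$$
Choose $L$ so that the first term is at most $\epsilon$.

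Given the other observations, $Y_I$ has a density with values in $[a^{-L},a^L]$. Expansion in Legendre polynomials gives
$$\int(F-F_I)^2\,dy_I\le\frac12\sum_\iota\int(1-y_\iota^2)(\partial_\iota F)^2\,dy_I,$$
where the sum runs over the coordinates in the block. Each coordinate lies in at most $L$ blocks, so summing over $k$ proves (ii). $\square$

**Proof of Lemma 3.** Set $\Lambda_t=1+t^{-1/2}\operatorname{Lip}(\ell_t-E\ell_t)$. Apply Lemma 2(i) to the $\theta$-derivatives of $\ell_t$ and use the Sobolev embedding. This gives $E_n\Lambda_t^2\le C$ for $t\ge n^2\vee1$.

For bounded $t$, (i) is trivial, so let $t$ be large. Put $\Lambda=\Lambda_t+t^{-1/2}\operatorname{Lip}\Delta$ and $z=\sqrt t(\theta-\theta_*)$. The function $E\ell_t$ has zero gradient at $\theta_*$ and Hessian $O(t)$. Together with A.2, this gives
$$-C|z|^2-\Lambda|z|\le(\ell_t+\Delta)(\theta)-(\ell_t+\Delta)(\theta_*)\le-c_0|z|^2+\Lambda|z| .$$

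Integrating over $|z|\le1/\Lambda$ shows that the normalising constant in the variable $z$ is at least $c\Lambda^{-d}$. For $|z|\ge2\Lambda/c_0$, the right-hand side is at most $-c_0|z|^2/2$. Hence
$$t\,(h_2,\nu)\le C\Lambda^2+C\Lambda^d\int_{|z|\ge2\Lambda/c_0}|z|^2e^{-c_0|z|^2/2}\,dz\le C\Lambda^2,$$
which is (i). The normalising constant is also at most $Ce^{C\Lambda^2}$. Taking $\Delta=0$ and $|z|\le1$ gives (ii). $\square$

## References

1. J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrsch. Verw. Gebiete* 56, 1981.
2. P. Carmier, O. Kyrgyzov and P.-H. Cournède. A critical analysis of resampling strategies for the regularized particle filter. arXiv:1705.04219, 2017.
3. N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.* 31, 2006.
4. Y. Chen, M. Gerber, C. Andrieu and R. Douc. Self-organizing state-space models with artificial dynamics. arXiv:2409.08928, 2024.
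5. N. Chopin, S. S. Singh, T. Soto and M. Vihola. On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* 50, 2022.
6. D. Crisan and J. Míguez. Nested particle filters for online parameter estimation in discrete-time state-space Markov models. *Bernoulli* 24, 2018.
7. D. Crisan and J. Míguez. Uniform convergence over time of a nested particle filtering scheme for recursive parameter estimation in state-space Markov models. arXiv:1603.09005, March 2016.
8. P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
9. P. Del Moral, A. Doucet and S. S. Singh. Uniform stability of a particle approximation of the optimal filter derivative. *SIAM J. Control Optim.* 53, 2015.
10. P. Del Moral and M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587, 2026.
11. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
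12. N. Kantas, A. Doucet, S. S. Singh, J. Maciejowski and N. Chopin. On particle methods for parameter estimation in state-space models. *Statist. Sci.* 30, 2015.
13. F. Le Gland and L. Mevel. Exponential forgetting and geometric ergodicity in hidden Markov models. *Math. Control Signals Systems* 13, 2000.
14. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
15. O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *Proc. COLT*, 2013.
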